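# A Short Proof of Linear Convergence of Primal–Dual Algorithms for Distributed Nonconvex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper revisits a theorem of Yi, Zhang, Yang, Chai, and Johansson on a distributed primal–dual algorithm. The algorithm approaches stationarity at rate $\mathcal O(1/T)$ when the local costs are smooth, and approaches the optimal set linearly when the global cost also satisfies the Polyak–Łojasiewicz condition. We give a short, self-contained proof, based on one exact identity for a sum of two squares. It recovers every bound of the original first-order result, with its constants, for a larger set of parameters. It also closes a gap in the original bound on the distance to the optimal set. The same inequality yields convergence of the zeroth-order algorithm in a few lines.

## I. Introduction

In distributed optimization, agents minimize the average of their private costs by communicating with their neighbors. Linear convergence was first obtained under variants of strong convexity, e.g., [2], [3]. For centralized gradient descent, the weaker Polyak–Łojasiewicz (P–Ł) condition is enough, and the proof takes a few lines [4]. In [1], the authors showed that this condition, imposed on the global cost alone, also suffices for a distributed primal–dual algorithm whose parameters do not depend on the P–Ł constant.

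The distributed proofs are much longer than the centralized one. In [1], the authors expanded the four terms of a Lyapunov function separately, bounded the resulting products one at a time, and collected the estimates into four matrices. They then repeated the analysis with a second Lyapunov function for the zeroth-order algorithm. The four-term construction is still in use, e.g., [5]. In [6], the authors treated a general family of stochastic methods by diagonalizing the mixing matrix and constructing a similarity transformation that makes the deviation dynamics contractive. In [7], linear convergence was obtained within a general primal–dual proximal framework.

The contribution of this paper is a short proof of the main result of [1], namely its Theorem 2, together with its Theorem 1. Three observations do the work.

1. We follow the *sum* of the primal and dual errors, together with the dual error. In these coordinates the energy is a sum of two squares. All first-order coupling between the two errors cancels in one identity, before anything is estimated.
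2. The disagreement and the network average are driven by orthogonal components of one gradient error. This error is therefore paid for only once.
3. Neither observation requires the search direction to be a gradient. One inequality thus covers both algorithms.

The ingredients have precedents. The error variables and the quadratic form are those of [1]; we complete the square and change the weight of the objective. A completed square with an inverse Laplacian, and the corresponding cancellation, appear in [3, Theorem 6] for strongly convex costs in continuous time. The view of the deviation as a linear system with two inputs is explicit in [6]. The polarization step for the average is standard, e.g., [8]. What is new is the short discrete-time argument assembled from them and the sharper bounds it gives. No result of [1] is used. TABLE I compares the two proofs in the notation of Sections II and IV.

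**TABLE I: The proof in [1] and the present proof.**

| | [1] | This paper |
|---|---|---|
| Young-type estimates in the one-step inequality | 15 | 6 |
| Zeroth-order analysis | Second Lyapunov function and lemma | Same function and lemma |
| Stepsize as $\Lambda\to\infty$, other data fixed | Order $1/\Lambda^2$ | Order $1/\Lambda$ |
| P–Ł term in the rate | $\eta\nu/(2\mu)$ | $\eta\nu$ |

Sections II and III fix the setting. Sections IV and V state the first- and zeroth-order results, and Section VI concludes. The proofs are collected in the appendix.

**Notations**: $\|\cdot\|$ is the Euclidean norm, $\|z\|_A^2=z^\top Az$, and $\otimes$ is the Kronecker product. We write $\mathbf 1_n$ for the all-ones vector and $I$ for an identity operator. Other bold lowercase letters denote vectors of $\mathbb R^{np}$, stacked from $n$ blocks in $\mathbb R^p$. Symmetric operators are compared in the semidefinite order.

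## II. Preliminaries

### A. Algebraic Graph Theory

Let $L$ be the Laplacian of a connected, weighted, undirected graph on $n\ge2$ vertices. It is positive semidefinite, and its kernel is spanned by $\mathbf 1_n$. Let $\lambda$ and $\Lambda$ be its smallest positive and largest eigenvalues, and set

$$\mathbf L=L\otimes I_p,\qquad \mathbf H=\tfrac1n\mathbf 1_n\mathbf 1_n^\top\otimes I_p,\qquad \mathbf K=I-\mathbf H.$$

Then $\mathbf K$ is the orthogonal projection onto the space $\mathcal S$ of vectors whose blocks sum to zero, and $\mathbf{KL}=\mathbf{LK}=\mathbf L$. On $\mathcal S$ we have $\lambda I\le\mathbf L\le\Lambda I$, and $\mathbf L^{-1}$ denotes the inverse there.

### B. Smooth Function

We call $f:\mathbb R^p\to\mathbb R$ *$L_f$-smooth* if its gradient is $L_f$-Lipschitz. Integration along a segment then gives

$$|f(y)-f(x)-\nabla f(x)^\top(y-x)|\le\tfrac{L_f}{2}\|y-x\|^2.\tag{1}$$

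### C. Polyak–Łojasiewicz Condition

Let $f$ attain its minimum $f^*$ on the set $\mathbb X^*$. The P–Ł condition with constant $\nu>0$ reads

$$\tfrac12\|\nabla f(x)\|^2\ge\nu(f(x)-f^*),\quad\forall x\in\mathbb R^p.\tag{2}$$

The following known consequence (see [4]) is needed only to pass from function values to distances. Its constant matters here, so we prove it in Appendix A.

**Lemma 1.** *If $f$ is $L_f$-smooth and satisfies (2), then*

$$f(x)-f^*\ge\tfrac\nu2\operatorname{dist}(x,\mathbb X^*)^2,\quad\forall x\in\mathbb R^p.\tag{3}$$

### D. Deterministic Gradient Estimator

For $\delta>0$, the estimator $\hat\nabla f(x,\delta)$ of [9] is the vector of forward difference quotients of $f$ at $x$, with step $\delta$, along the $p$ coordinate axes. Applying (1) along each axis gives

$$\|\hat\nabla f(x,\delta)-\nabla f(x)\|^2\le\tfrac14pL_f^2\delta^2.\tag{4}$$

## III. Problem Formulation and Assumptions

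Agent $i$ holds a cost $f_i:\mathbb R^p\to\mathbb R$, and the network solves

$$\min_{x\in\mathbb R^p}f(x)=\frac1n\sum_{i=1}^nf_i(x).\tag{5}$$

We work under the four assumptions of [1].

**Assumption 1.** The agents communicate over a connected undirected graph.

**Assumption 2.** The function $f$ attains its minimum.

**Assumption 3.** Every $f_i$ is $L_f$-smooth.

**Assumption 4.** The function $f$ satisfies (2).

## IV. Distributed First-Order Primal–Dual Algorithm

### A. Algorithm Description

Let $\tilde f(\mathbf x)=\sum_if_i(x_i)$, which is $L_f$-smooth. Given $\mathbf x_0\in\mathbb R^{np}$ and $\mathbf v_0\in\mathcal S$, for instance $\mathbf v_0=0$, consider

$$\begin{aligned}\mathbf x_{k+1}&=\mathbf x_k-\eta(\alpha\mathbf L\mathbf x_k+\beta\mathbf v_k+\mathbf h_k),\\ \mathbf v_{k+1}&=\mathbf v_k+\eta\beta\mathbf L\mathbf x_k.\end{aligned}\tag{6}$$

The first-order algorithm [1, Algorithm 1] takes $\mathbf h_k=\mathbf g_k:=\nabla\tilde f(\mathbf x_k)$.

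### B. Convergence Analysis

Let $\bar x_k$ be the mean of the blocks of $\mathbf x_k$. A bar over a bold letter means multiplication by $\mathbf H$. Put $\mathbf g_k^0=\nabla\tilde f(\bar{\mathbf x}_k)$, so that $\bar{\mathbf g}_k^0=\mathbf 1_n\otimes\nabla f(\bar x_k)$. The primal error, dual error, and objective gap are

$$\mathbf y_k=\mathbf x_k-\bar{\mathbf x}_k,\qquad \mathbf w_k=\mathbf K\big(\mathbf v_k+\tfrac1\beta\mathbf g_k^0\big),\qquad F_k=n(f(\bar x_k)-f^*).$$

As in [1], let

$$\hat V_k=\|\mathbf y_k\|^2+\|\mathbf w_k\|^2+F_k,\qquad W_k=\|\mathbf y_k\|^2+\|\mathbf w_k\|^2+\|\bar{\mathbf g}_k\|^2+\|\bar{\mathbf g}_k^0\|^2.$$

Write $\sigma=\alpha-\beta$, $m=\frac\alpha\beta+\frac1\lambda$, $\mu=\frac{m+1}2$, and

$$\begin{aligned}
a_1&=\sigma\lambda-1-L_f^2-\eta\big(\beta^2\lambda+2\alpha\sigma\lambda\Lambda+2L_f^2\big),\\
a_2&=\beta-\frac12-\frac m{2\beta}-2\eta\beta^2,\\
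a_3&=\frac12-\frac{L_f^2}{2\beta}\Big(m+\frac1\beta\Big)-\eta\Big(\frac{(m+1)L_f^2}{\beta^2}+\frac{L_f}2\Big).
\end{aligned}$$

We require

$$\alpha>\beta>0,\qquad\eta>0,\qquad a_1,a_2,a_3>0.\tag{7}$$

This condition does not involve $\nu$. It holds, for example, if $\alpha=2\beta$, $\beta$ is large, and $\eta$ is then chosen small.

**Theorem 1.** *Under Assumptions 1–3 and (7), the first-order algorithm satisfies, for all $T\ge0$,*

$$\sum_{k=0}^TW_k\le\frac{\mu\hat V_0}{\eta\min\{a_1,a_2,a_3,\frac12\}},\qquad F_T\le\mu\hat V_0.\tag{8}$$

**Proof:** See Appendix B. ∎

With Assumption 4, the same parameters give a linear rate.

**Theorem 2.** *Let Assumptions 1–4 and (7) hold. Then $q=1-\eta\min\{a_1,a_2/\mu,\nu\}$ lies in $(\frac78,1)$, and the first-order algorithm satisfies, for all $k\ge0$,*

$$\|\mathbf y_k\|^2+4F_k\le\frac{2\alpha\mu}{\sigma}\,q^k\hat V_0.\tag{9}$$

*If $x_k^*$ is any point of $\mathbb X^*$ nearest to $\bar x_k$, then*

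$$\|\mathbf x_k-\mathbf 1_n\otimes x_k^*\|^2\le\max\Big\{1,\frac1{2\nu}\Big\}\frac{2\alpha\mu}{\sigma}\,q^k\hat V_0.\tag{10}$$

**Proof:** See Appendix C. ∎

These theorems contain the original result. In our notation, the constants of [1] are

$$\begin{aligned}
\epsilon_1&=\sigma\lambda-1-\tfrac32L_f^2,&\epsilon_2&=\beta^2\Lambda+(2\alpha^2+\beta^2)\Lambda^2+\tfrac52L_f^2,\\
\epsilon_3&=\beta-\tfrac12-\tfrac m{2\beta},&\epsilon_4&=2\beta^2+\tfrac12,\\
\epsilon_5&=\tfrac14-\tfrac{L_f^2}{2\beta}\big(m+\tfrac1\beta\big),&\epsilon_6&=\tfrac{(m+1)L_f^2}{\beta^2}+\tfrac{L_f(1+L_f)}2,\\
\epsilon_8&=\mu,&\epsilon_9&=\min\big\{\tfrac1{2\Lambda},\tfrac\sigma{2\alpha}\big\},
\end{aligned}$$

$$\begin{aligned}
\epsilon_7&=\eta\min\{\epsilon_1-\eta\epsilon_2,\ \epsilon_3-\eta\epsilon_4,\ \epsilon_5-\eta\epsilon_6,\ \tfrac14\},\\
\epsilon&=\tfrac{\eta}{\epsilon_8}\min\{\epsilon_1-\eta\epsilon_2,\ \epsilon_3-\eta\epsilon_4,\ \tfrac\nu2\},\qquad c=\epsilon_8\hat V_0/\epsilon_9.
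\end{aligned}$$

**Corollary 1** (Theorems 1 and 2 of [1]). *Let Assumptions 1–3 hold, $\alpha>\beta>0$, and $0<\eta<\min\{\epsilon_1/\epsilon_2,\epsilon_3/\epsilon_4,\epsilon_5/\epsilon_6\}$. Then the first-order algorithm satisfies, for all $T\ge0$,*

$$\frac{\sum_{k=0}^TW_k}{T+1}\le\frac{\epsilon_8\hat V_0}{\epsilon_7(T+1)},\qquad f(\bar x_{T+1})-f^*\le\frac{\epsilon_8\hat V_0}{n}.\tag{11}$$

*If Assumption 4 also holds, then for all $k\ge0$,*

$$\|\mathbf y_k\|^2+F_k\le(1-\epsilon)^kc,\qquad\|\mathbf x_k-\mathbf 1_n\otimes x_k^*\|^2\le(1-\epsilon)^kc\Big(1+\frac1{2\nu}\Big).\tag{12}$$

**Proof:** See Appendix D. ∎

**Remark 1.** In [1], $\alpha$ and $\beta$ obey further conditions, expressed through constants $\kappa_1,\dots,\kappa_4$. These imply $\alpha>\beta>0$ and make the interval for $\eta$ nonempty. Corollary 1 therefore covers every parameter choice allowed there.

**Remark 2.** In [1], the second bound in (12) is derived from a version of (3) with $2\nu$ in place of $\nu/2$ (Lemma 2 there). That version fails for $f(x)=\nu x^2/2$. The factor $4$ in (9) makes up the difference, so the bound is true as originally stated.

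**Remark 3.** With $\alpha,\beta,\lambda,L_f$ fixed, (7) admits stepsizes of order $1/\Lambda$, whereas $\epsilon_1/\epsilon_2$ has order $1/\Lambda^2$. The order $1/\Lambda$ is best possible. Indeed, for $f_i\equiv0$, recursion (6) acts on the top eigenspace of $\mathbf L$ by a $2\times2$ matrix of trace $2-\eta\alpha\Lambda$, which is unstable if $\eta\alpha\Lambda>4$.

## V. Distributed Deterministic Zeroth-Order Primal–Dual Algorithm

### A. Algorithm Description

The zeroth-order algorithm [1, Algorithm 2] is (6) with the $i$-th block of $\mathbf h_k$ equal to $\hat\nabla f_i(x_{i,k},\delta_{i,k})$. Let $\delta_k=\max_i\delta_{i,k}$.

### B. Convergence Analysis

Put $\tilde a_1=a_1-(1+2\eta)L_f^2$ and $C=\frac12\eta(1+2\eta)npL_f^2$.

**Theorem 3.** *Let Assumptions 1–3 and (7) hold. Suppose that $\tilde a_1>0$ and $B:=\mu\hat V_0+C\sum_{k\ge0}\delta_k^2<\infty$. Then the zeroth-order algorithm satisfies, for all $T\ge0$,*

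$$\sum_{k=0}^T\big(\|\mathbf y_k\|^2+\|\bar{\mathbf g}_k^0\|^2\big)\le\frac{B}{\eta\min\{\tilde a_1,\frac12\}},\qquad F_T\le B.\tag{13}$$

*If Assumption 4 also holds and $\tilde q=1-\eta\min\{\tilde a_1,a_2/\mu,\nu\}$, then for all $k\ge0$,*

$$\|\mathbf y_k\|^2+4F_k\le\frac{2\alpha}\sigma\Big(\tilde q^{\,k}\mu\hat V_0+C\sum_{j=0}^{k-1}\tilde q^{\,k-1-j}\delta_j^2\Big).\tag{14}$$

*The right side of (14), multiplied by $\max\{1,\frac1{2\nu}\}$, also bounds $\|\mathbf x_k-\mathbf 1_n\otimes x_k^*\|^2$.*

**Proof:** See Appendix E. ∎

**Remark 4.** If $\delta_k^2\le\hat\epsilon^{\,k}$ with $\hat\epsilon\in(0,1)$, the sum in (14) is at most $k\max\{\tilde q,\hat\epsilon\}^{k-1}$, so convergence is linear. The termwise comparison of Appendix D also shows that Theorem 3 admits all parameters of [1, Theorems 3 and 4], with a contraction factor no larger than theirs. The prefactors are not the same, because [1] measures the initial dual error with estimated gradients and we use exact ones.

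## VI. Conclusions

We derived the convergence theorem of [1] from one identity for a sum of two squares and the usual descent inequality. The argument retains the original constants, allows larger stepsizes, and covers the zeroth-order algorithm as well. It relies on a fixed symmetric Laplacian, and we have not addressed directed or time-varying graphs.

## Appendix

### A. Useful Lemmas

**Proof of Lemma 1:** We use the classical path-length argument. Fix $\tau\in(0,1/L_f)$, and set $z_0=x$, $z_{j+1}=z_j-\tau\nabla f(z_j)$, and $\phi_j=\sqrt{f(z_j)-f^*}$. By (1) and (2),

$$2\phi_j(\phi_j-\phi_{j+1})\ge\phi_j^2-\phi_{j+1}^2\ge\big(1-\tfrac{\tau L_f}2\big)\sqrt{2\nu}\,\phi_j\|z_{j+1}-z_j\|.$$

The sequence is constant once $\phi_j=0$. Dividing by $2\phi_j$ and summing shows that its total length is at most $\sqrt{2/\nu}\,\phi_0/(1-\tau L_f/2)$. It therefore converges to a stationary point, which lies in $\mathbb X^*$ by (2). Letting $\tau\to0$ gives (3). ∎

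From now on, Assumptions 1–3 and (7) are in force. On $\mathcal S$, let $\mathbf P=\mathbf L^{-1}+\frac\sigma\beta I$, so that

$$\beta\mathbf{PL}=\beta I+\sigma\mathbf L,\qquad\tfrac\sigma\beta I\le\mathbf P\le(m-1)I.\tag{15}$$

Let $\omega=\min\{2,\mu\}\in(1,2]$, and define

$$E_k=\tfrac12\|\mathbf y_k+\mathbf w_k\|^2+\tfrac12\|\mathbf w_k\|_{\mathbf P}^2,\qquad V_k=E_k+\omega F_k.$$

**Lemma 2.** *For every $k$,*

$$\frac\sigma{2\alpha}\big(\|\mathbf y_k\|^2+4F_k\big)\le V_k\le\|\mathbf y_k\|^2+\mu\|\mathbf w_k\|^2+\omega F_k\le\mu\hat V_k.\tag{16}$$

**Proof:** The upper bounds follow from (15) and $\frac12\|\mathbf y_k+\mathbf w_k\|^2\le\|\mathbf y_k\|^2+\|\mathbf w_k\|^2$. For the lower bound, Young's inequality and (15) give

$$\|\mathbf y_k\|^2\le\big(1+\tfrac\beta\sigma\big)\big(\|\mathbf y_k+\mathbf w_k\|^2+\tfrac\sigma\beta\|\mathbf w_k\|^2\big)\le\tfrac{2\alpha}\sigma E_k.$$

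Moreover, $\omega\ge\min\{2,\frac\alpha{2\beta}\}\ge\frac{2\sigma}\alpha$, since $\alpha>\sigma$ and $\alpha^2=(\beta+\sigma)^2\ge4\beta\sigma$. ∎

### B. Proof of Theorem 1

All three theorems follow from the next lemma.

**Lemma 3.** *Let $\mathbf h_k$ in (6) be arbitrary, and put $\mathbf e_k=\mathbf h_k-\mathbf g_k^0$. Then*

$$\begin{aligned}\frac{V_{k+1}-V_k}\eta\le{}&-a_1\|\mathbf y_k\|^2-a_2\|\mathbf w_k\|^2-a_3\|\bar{\mathbf h}_k\|^2-\frac\omega2\|\bar{\mathbf g}_k^0\|^2\\&+(1+2\eta)\big(\|\mathbf e_k\|^2-L_f^2\|\mathbf y_k\|^2\big).\end{aligned}\tag{17}$$

**Proof:** We omit the index $k$ where possible. Since $\mathbf L$ maps into $\mathcal S$, every $\mathbf v_k$ lies in $\mathcal S$, and hence $\bar{\mathbf x}_{k+1}=\bar{\mathbf x}-\eta\bar{\mathbf h}$. By smoothness, the vector $\mathbf d=\mathbf K(\mathbf g_{k+1}^0-\mathbf g_k^0)/(\eta\beta)$ satisfies $\|\mathbf d\|\le\frac{L_f}\beta\|\bar{\mathbf h}\|$.

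*(i) The disagreement.* Applying $\mathbf K$ to (6) gives $\mathbf y_{k+1}=\mathbf y-\eta(\alpha\mathbf{Ly}+\beta\mathbf w+\mathbf{Ke})$, and so

$$\begin{aligned}\mathbf w_{k+1}&=\mathbf w+\eta\mathbf s,&\mathbf s&=\beta\mathbf{Ly}+\mathbf d,\\ \mathbf y_{k+1}+\mathbf w_{k+1}&=\mathbf y+\mathbf w+\eta\mathbf r,&\mathbf r&=-\sigma\mathbf{Ly}-\beta\mathbf w-\mathbf{Ke}+\mathbf d.\end{aligned}$$

Expand the two squares in $E_{k+1}$. The coefficient of $\eta$ is $(\mathbf y+\mathbf w)^\top\mathbf r+\mathbf w^\top\mathbf{Ps}$. Its terms containing both $\mathbf y$ and $\mathbf w$ add up to $\mathbf w^\top(\beta\mathbf{PL}-\beta I-\sigma\mathbf L)\mathbf y$, which vanishes by (15). This leaves the identity

$$\begin{aligned}\frac{E_{k+1}-E_k}\eta={}&-\sigma\|\mathbf y\|_{\mathbf L}^2-\beta\|\mathbf w\|^2\\&-(\mathbf y+\mathbf w)^\top\mathbf{Ke}+\mathbf y^\top\mathbf d+\mathbf w^\top(I+\mathbf P)\mathbf d\\&+\tfrac\eta2\big(\|\mathbf r\|^2+\|\mathbf s\|_{\mathbf P}^2\big).\end{aligned}\tag{18}$$

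For its second line, Young's inequality and $0\le I+\mathbf P\le mI$ give

$$\begin{aligned}-(\mathbf y+\mathbf w)^\top\mathbf{Ke}+\mathbf y^\top\mathbf d&\le\|\mathbf y\|^2+\tfrac12\|\mathbf w\|^2+\|\mathbf{Ke}\|^2+\tfrac12\|\mathbf d\|^2,\\ \mathbf w^\top(I+\mathbf P)\mathbf d&\le\tfrac m{2\beta}\|\mathbf w\|^2+\tfrac{\beta m}2\|\mathbf d\|^2.\end{aligned}$$

For its third line, convexity of the square, (15), and $\|\mathbf{Ly}\|^2\le\Lambda\|\mathbf y\|_{\mathbf L}^2$ give

$$\begin{aligned}\tfrac12\|\mathbf r\|^2&\le2\big(\sigma^2\Lambda\|\mathbf y\|_{\mathbf L}^2+\beta^2\|\mathbf w\|^2+\|\mathbf{Ke}\|^2+\|\mathbf d\|^2\big),\\ \tfrac12\|\mathbf s\|_{\mathbf P}^2&\le(\beta^2+\beta\sigma\Lambda)\|\mathbf y\|_{\mathbf L}^2+(m-1)\|\mathbf d\|^2.\end{aligned}$$

Set $\theta=\sigma-\eta(\beta^2+2\alpha\sigma\Lambda)$ and $\gamma=\frac{1+\beta m}2+\eta(m+1)$. Since $2\sigma+\beta\le2\alpha$, substitution into (18) yields

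$$\frac{E_{k+1}-E_k}\eta\le-\theta\|\mathbf y\|_{\mathbf L}^2+\|\mathbf y\|^2-a_2\|\mathbf w\|^2+(1+2\eta)\|\mathbf{Ke}\|^2+\frac{\gamma L_f^2}{\beta^2}\|\bar{\mathbf h}\|^2.\tag{19}$$

*(ii) The average.* We have $2\bar{\mathbf h}^\top\mathbf g^0=2\bar{\mathbf h}^\top\bar{\mathbf g}^0=\|\bar{\mathbf h}\|^2+\|\bar{\mathbf g}^0\|^2-\|\mathbf{He}\|^2$. Hence (1), applied to $\tilde f$ at $\bar{\mathbf x}$, gives

$$\frac{F_{k+1}-F_k}\eta\le-\frac12\|\bar{\mathbf g}^0\|^2-\frac{1-\eta L_f}2\|\bar{\mathbf h}\|^2+\frac12\|\mathbf{He}\|^2.\tag{20}$$

*(iii) The sum.* By definition,

$$a_1=\theta\lambda-1-(1+2\eta)L_f^2,\qquad a_3=\frac{1-\eta L_f}2-\frac{\gamma L_f^2}{\beta^2}.$$

Thus (7) implies $\theta>0$ and $\eta L_f<1$. Add $\omega$ times (20) to (19). Using $\|\mathbf y\|_{\mathbf L}^2\ge\lambda\|\mathbf y\|^2$, $1\le\omega\le2$, and $\|\mathbf{Ke}\|^2+\|\mathbf{He}\|^2=\|\mathbf e\|^2$, we obtain (17). ∎

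To prove Theorem 1, take $\mathbf h_k=\mathbf g_k$. Smoothness gives $\|\mathbf e_k\|\le L_f\|\mathbf y_k\|$, so the last term of (17) is nonpositive. Summing over $k$ and using (16),

$$V_{T+1}+\eta\min\{a_1,a_2,a_3,\tfrac12\}\sum_{k=0}^TW_k\le V_0\le\mu\hat V_0.$$

Since $V_k\ge F_k\ge0$ for every $k$, both bounds in (8) follow. ∎

### C. Proof of Theorem 2

We have $\eta a_2<\eta\beta(1-2\eta\beta)\le\frac18$ and $\mu>1$, so $q\in(\frac78,1)$. Condition (2) gives $\frac12\|\bar{\mathbf g}_k^0\|^2\ge\nu F_k$. Therefore (17) and (16) imply

$$V_{k+1}\le V_k-\eta\big(a_1\|\mathbf y_k\|^2+a_2\|\mathbf w_k\|^2+\nu\omega F_k\big)\le qV_k.\tag{21}$$

Thus $V_k\le q^k\mu\hat V_0$, and the lower bound in (16) gives (9). By orthogonality and Lemma 1,

$$\|\mathbf x_k-\mathbf 1_n\otimes x_k^*\|^2=\|\mathbf y_k\|^2+n\|\bar x_k-x_k^*\|^2\le\|\mathbf y_k\|^2+\frac1{2\nu}\cdot4F_k.\tag{22}$$

Combining (22) with (9) gives (10). ∎

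### D. Proof of Corollary 1

Since $\lambda\le\Lambda$ and $0<\sigma<\alpha$, a termwise comparison of the definitions shows that

$$a_1\ge\epsilon_1-\eta\epsilon_2>0,\qquad a_2\ge\epsilon_3-\eta\epsilon_4>0,\qquad a_3\ge\epsilon_5-\eta\epsilon_6>0.$$

Hence (7) holds. As $\mu=\epsilon_8>1$ and $\epsilon_9\le\frac\sigma{2\alpha}$, we also have

$$\eta\min\{a_1,a_2,a_3,\tfrac12\}\ge\epsilon_7,\qquad q\le1-\epsilon,\qquad\frac{2\alpha\mu}\sigma\hat V_0\le c.$$

Thus (8) implies (11), and (9) and (10) imply (12). ∎

### E. Proof of Theorem 3

By smoothness and (4),

$$\|\mathbf e_k\|^2\le2\|\mathbf g_k-\mathbf g_k^0\|^2+2\|\mathbf h_k-\mathbf g_k\|^2\le2L_f^2\|\mathbf y_k\|^2+\tfrac12npL_f^2\delta_k^2.$$

Lemma 3 therefore gives

$$V_{k+1}\le V_k-\eta\Big(\tilde a_1\|\mathbf y_k\|^2+a_2\|\mathbf w_k\|^2+\frac\omega2\|\bar{\mathbf g}_k^0\|^2\Big)+C\delta_k^2.$$

Summing as in Appendix B proves (13). Under Assumption 4, the step used in (21) yields $V_{k+1}\le\tilde qV_k+C\delta_k^2$, where $q\le\tilde q<1$. Iterating and applying (16) proves (14), and (22) gives the distance bound. ∎
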